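\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A short proof of the functional central limit theorem for
occupancies and missing mass in infinite urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are thrown independently into urns $1,2,\dots$ with
probabilities whose counting function varies regularly with index
$\theta\in(0,1]$. We give a short proof of the joint functional central
limit theorem of Chebunin and Zuyev for the occupancy, odd-occupancy
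and missing mass processes, and correct some misprints in its
statement. After the $[\log n]$ most likely urns are set aside, a single
likelihood ratio bound carries the finite-dimensional limits, the
centring and Kolmogorov's moment condition from independent Poisson
variables to the original model. No functional limit theorem for the
Poissonised model and no random time change are needed.
\end{abstract}

\section{Introduction}

In the urn model of Karlin~\cite{Karlin}, balls are thrown one after
another, independently, and each lands in urn $i$ with probability
$p_i$, where $p_1\ge p_2\ge\dots>0$ and $\sum_i p_i=1$. Write $J_i(n)$
for the content of urn $i$ after $n$ throws. The number of occupied
urns, the number of urns with odd content and the scaled missing mass
are
\[
R_n=\sum_{i}\one_{J_i(n)>0},\qquad
U_n=\sum_{i}\one_{J_i(n)\text{ odd}},\qquad
M_n=n\sum_{i}p_i\one_{J_i(n)=0}.
\]
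Our standing assumption is that, with $L$ slowly varying at infinity,
\begin{equation}\label{al}
\alpha(x)=\#\{i:\ p_i\ge 1/x\}=x^\theta L(x),\quad x>0,
\qquad \theta\in(0,1].
\end{equation}

The Poissonised model uses a unit rate Poisson process $\Pi(s)$,
$s\ge0$, independent of the throws. Its urn contents
$\Pi_i(s)=J_i(\Pi(s))$ are independent Poisson processes with rates
$p_i$.

Central limit theorems at a single time go back to~\cite{Karlin};
see~\cite{GHP} for a survey. Functional central limit theorems (FCLTs)
were obtained by Durieu and Wang~\cite{DW} for $R_n$ and $U_n$ when
$\theta<1$, and by Chebunin and Kovalevskii~\cite{CK} for the numbers
of urns with at least $k$ balls. Chebunin and Zuyev~\cite{CZ} proved
the joint FCLT for $(R_n,U_n,M_n)$ for all $\theta\in(0,1]$. More
recently, Garza and Wang~\cite{GW} treated weighted occupancy counts
when $p_i\sim Ci^{-1/\theta}$ and $\theta<1$. Each of these four papers
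first proves an FCLT in continuous Poisson time and then returns to
discrete time. In~\cite{CZ} this takes separate compactness arguments
for $U$ and $M$, the results of~\cite{CK} for $R$, estimates between
integer times, a comparison of two Poissonised missing masses and a
random time change.

Our aim is to prove the theorem of~\cite{CZ} without any of these steps.
We compare the two models only at finitely many fixed times, by the
likelihood ratio bound of Lemma~\ref{ratio}. Unlike a total variation
bound, it transfers moments as well as limit laws. Relative compactness
then follows from Kolmogorov's criterion applied in discrete time, by
one argument for all three processes.

The ingredients are known. Barbour and Gnedin~\cite[Sect.~2]{BG}
de-Poissonise at a single time by discarding the most likely urns and
using a total variation bound; see also Borisov and
Jetpisbaev~\cite{BJ} for general additive statistics. For
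Lemma~\ref{ratio} at a single time, see Borisov and
Ruzankin~\cite{BR} and D\"umbgen, Samworth and
Wellner~\cite[Sect.~3]{DSW}. Lemma~\ref{abel} is an Abelian argument of
the kind used in~\cite{Karlin,GHP,DW,GW}, and Rosenthal's inequality is
applied to Poissonised increments in~\cite{CZ}. The contribution here
is to combine them so that the Poissonised FCLT is bypassed. We prove
all of them below, and quote only Potter's bound, Lyapunov's central
limit theorem and Kolmogorov's tightness criterion.

Put $\beta(n)=\alpha(n)$ if $\theta<1$. If $\theta=1$, put
$\beta(n)=nL^*(n)$, where
\[
L^*(x)=\int_0^\infty L(x/s)\,e^{-s}s^{-1}\,ds
\]
is Karlin's function. For $t\in[0,1]$ and large $n$, let
\begin{gather*}
R_n(t)=\frac{R_{[nt]}-\E R_{[nt]}}{\sqrt{\beta(n)}},\qquad
U_n(t)=\frac{U_{[nt]}-\E U_{[nt]}}{\sqrt{\beta(n)}},\\
M_n(t)=\frac{M_{[nt]}-\E M_{[nt]}}{\sqrt{\alpha(n)}}.
\end{gather*}

\begin{Th}\label{main}
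Assume \eqref{al} with $\theta\in(0,1]$. Then
$(R_n(t),U_n(t),M_n(t))_{t\in[0,1]}$ converges weakly in
$D([0,1],\R^3)$, with the uniform metric, to a continuous centred
Gaussian process $(\rho,\upsilon,\mu)$ starting at zero. Write
$c_{\rho\upsilon}(\tau,t)=\E\rho(\tau)\upsilon(t)$, and so on, and let
$0<\tau\le t\le1$. For $\theta<1$,
\begin{align*}
c_{\rho\rho}(\tau,t)&=\Gamma(1-\theta)\big((t+\tau)^\theta-t^\theta\big),\\
c_{\upsilon\upsilon}(\tau,t)&=2^{\theta-2}\Gamma(1-\theta)
   \big((t+\tau)^\theta-(t-\tau)^\theta\big),\\
c_{\mu\mu}(\tau,t)&=\theta\Gamma(2-\theta)\,\tau t\,
   \big(t^{\theta-2}-(t+\tau)^{\theta-2}\big),\\
c_{\rho\upsilon}(\tau,t)&=\tfrac12\Gamma(1-\theta)
   \big((2t+\tau)^\theta-(2t-\tau)^\theta\big),\\
c_{\rho\upsilon}(t,\tau)&=\tfrac12\Gamma(1-\theta)
   \big((t+2\tau)^\theta-t^\theta\big),\\
c_{\rho\mu}(\tau,t)&=\theta\Gamma(1-\theta)\,t\,
   \big((t+\tau)^{\theta-1}-t^{\theta-1}\big),\\
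c_{\rho\mu}(t,\tau)&=\theta\Gamma(1-\theta)\,\tau\,
   \big((t+\tau)^{\theta-1}-t^{\theta-1}\big),\\
c_{\mu\upsilon}(\tau,t)&=\tfrac12\theta\Gamma(1-\theta)\,\tau\,
   \big((2t+\tau)^{\theta-1}-(2t-\tau)^{\theta-1}\big),\\
c_{\mu\upsilon}(t,\tau)&=\tfrac12\theta\Gamma(1-\theta)\,t\,
   \big((t+2\tau)^{\theta-1}-t^{\theta-1}\big).
\end{align*}
For $\theta=1$, the process $\mu$ is independent of $(\rho,\upsilon)$,
and
\[
c_{\rho\rho}(\tau,t)=c_{\upsilon\upsilon}(\tau,t)
=c_{\rho\upsilon}(\tau,t)=c_{\rho\upsilon}(t,\tau)=\tau,\qquad
c_{\mu\mu}(\tau,t)=\frac{\tau^2}{t+\tau}.
\]
\end{Th}

In particular, for $\theta=1$ the components $\rho$ and $\upsilon$ are
one and the same standard Wiener process.

This is Theorem~1 of~\cite{CZ}, with the following misprints of its
arXiv text corrected.
\begin{itemize}
\item The definition of $L^*$ there has $L(xs)$ for $L(x/s)$. That
integral tends to $\int_0^\infty\alpha(u)u^{-2}du=1$, whereas the
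Appendix of~\cite{CZ} uses Karlin's function, which tends to $0$.
\item The entry $c_{\rho\upsilon}(t,\tau)$ there has $2t+\tau$ for
$t+2\tau$, and hence equals $(t+\tau)/2$ when $\theta=1$. It must,
however, vanish as $\tau\to0$.
\item For $\theta=1$ the values $c_{\upsilon\upsilon}=2\tau$ and
$c_{\mu\mu}=\tau^2$ are printed. The exact Poissonised covariances in
the Appendix of~\cite{CZ} lead to the values above.
\end{itemize}

\section{Proof of Theorem~\ref{main}}

Throughout, $\gamma=\theta/2$ and $n$ is large. Constants $C$ may change
from line to line. They may depend on the sequence $(p_i)$ and on the
order of the moment considered, but not on $n$, $i$ or the time
variables. The first lemma is our only link between the two models.

\begin{Lem}\label{ratio}
Let $K\ge1$ and $0\le k_1\le\dots\le k_d$ be integers, and put
$r=p_1+\dots+p_K$. The arrays $\bJ=(J_i(k_l))_{i>K,\,l\le d}$ and
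$\bPi=(\Pi_i(k_l))_{i>K,\,l\le d}$ satisfy
\begin{equation}\label{dom}
\P(\bJ=y)\le r^{-d}\,\P(\bPi=y)\quad\text{for all }y.
\end{equation}
Consequently, for any real function $H$ with $\E H(\bPi)^2<\infty$,
\begin{equation}\label{chi}
|\E H(\bJ)-\E H(\bPi)|^2\le(r^{-d}-1)\,\E H(\bPi)^2 .
\end{equation}
\end{Lem}

\begin{proof}
Both arrays have finitely many non-zero entries, so their laws are
discrete. In both models the contents have stationary independent
increments in time, so it suffices to prove \eqref{dom} for $d=1$ and
$k_1=k$.

Let $S=\Pi_1(k)+\dots+\Pi_K(k)$ and $m=k-\sum_{i>K}y_i$; we may assume
$m\ge0$. Given $\Pi(k)=k$, the array $\bPi$ has the law of $\bJ$. Since
$S$ is independent of $\bPi$,
\[
\P(\bJ=y)\,\P(\Pi(k)=k)=\P(\bPi=y)\,\P(S=m).
\]
Now $S$ is a binomial thinning of $\Pi(k)$, and $k$ is a mode of
$\Pi(k)$. Hence
\[
\P(S=m)=\sum_{N\ge m}\P(\Pi(k)=N)\binom Nm r^m(1-r)^{N-m}
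\le\frac{\P(\Pi(k)=k)}{r},
\]
because $\sum_{N\ge m}\binom Nm(1-r)^{N-m}=r^{-m-1}$. This proves
\eqref{dom}.

Let $D$ be the ratio $\P(\bJ=y)/\P(\bPi=y)$ evaluated at $y=\bPi$. Then
$\E D=1$ and $0\le D\le r^{-d}$, so $\E(D-1)^2\le r^{-d}-1$. The
difference in \eqref{chi} equals $\E[(D-1)H(\bPi)]$, and the
Cauchy--Schwarz inequality applies.
\end{proof}

\begin{Lem}\label{abel}
Let $g(\lambda)=\int_0^\lambda g'(u)\,du$, where $g'$ is bounded,
$g'(\lambda)=g'(0)+O(\lambda)$ as $\lambda\to0$, and
$g'(\lambda)=O(\lambda^{\gamma-1})$ as $\lambda\to\infty$.
\begin{itemize}
\item[\rm(a)] If $\theta<1$ or $g'(0)=0$, then
$\sum_i g(np_i)/\alpha(n)$ tends to the finite limit
$\int_0^\infty g'(\lambda)\lambda^{-\theta}d\lambda$.
\item[\rm(b)] If $\theta=1$, then $\alpha(n)=o(\beta(n))$ and
$\sum_i g(np_i)/\beta(n)\to g'(0)$.
\end{itemize}
\end{Lem}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{fub}
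\sum_i g(np_i)=\int_0^\infty g'(\lambda)\,\alpha(n/\lambda)\,d\lambda,
\end{equation}
and $\alpha(n/\lambda)/\alpha(n)\to\lambda^{-\theta}$ by \eqref{al}.
For fixed $\epsilon\in(0,\theta)$, Potter's bound
\cite[Th.~1.5.6]{BGT} states that
\[
\alpha(n/\lambda)/\alpha(n)\le
2\max(\lambda^{-\theta-\epsilon},\lambda^{-\theta+\epsilon})
\]
when $n$ and $n/\lambda$ are large enough. As $\alpha$ is
non-decreasing and vanishes on $(0,1]$, the bound extends to all
$\lambda>0$ with a larger constant in place of $2$. Taking $\epsilon$
small, we get (a) by dominated convergence.

If $\theta=1$, then by the definition of $L^*$ and \eqref{fub},
\[
\beta(n)=\int_0^\infty e^{-\lambda}\alpha(n/\lambda)\,d\lambda
=\sum_i(1-e^{-np_i}).
\]
Fatou's lemma gives
$\liminf\beta(n)/\alpha(n)\ge\int_0^\infty
e^{-\lambda}\lambda^{-1}d\lambda=\infty$. To finish (b), apply (a) to
$g(\lambda)-g'(0)(1-e^{-\lambda})$.
\end{proof}

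From now on $F$ is any of $R,U,M$. We have
$F_k=\sum_i f_F(kp_i,J_i(k))$, where
\[
f_R(x,m)=\one_{m>0},\qquad f_U(x,m)=\one_{m\text{ odd}},\qquad
f_M(x,m)=x\one_{m=0}.
\]
Put $\sigma_R^2=\sigma_U^2=\beta(n)$ and $\sigma_M^2=\alpha(n)$. The
index $F$ is dropped when only one process is involved. In all cases
$\sigma^2\ge\alpha(n)\ge n^\gamma$ for large $n$. The Poissonised
summands
\[
\xi_i(s)=f(sp_i,\Pi_i(s)),\qquad \bar\xi_i(s)=\xi_i(s)-\E\xi_i(s)
\]
are independent for different $i$ and vanish at $s=0$.

\begin{Lem}\label{incr}
For every integer $q\ge2$ and all $0\le\tau\le t\le1$,
\[
\sum_i\E|\bar\xi_i(nt)-\bar\xi_i(n\tau)|^q\le C\sigma^2(t-\tau)^\gamma.
\]
\end{Lem}

\begin{proof}
Centring costs at most a factor $2^q$, so consider
$e_i=\E|\xi_i(nt)-\xi_i(n\tau)|^q$. Put $\lambda=np_i$ and
$\delta=t-\tau$. For $R$ and $U$ the increment is at most $1$ in
modulus, and is zero unless urn $i$ receives a ball. So
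\[
e_i\le\min(1,\lambda\delta)\le\delta^\gamma\min(\lambda,\lambda^\gamma).
\]
For $M$ the increment is $\lambda\delta$ if the urn is empty at time
$nt$, is $-\lambda\tau$ if its first ball arrives in $(n\tau,nt]$, and
is zero otherwise. Since $x^qe^{-x}\le C\min(1,x)^2$ and
$\delta\le t\le1$,
\begin{align*}
e_i&=(\lambda\delta)^qe^{-\lambda t}
 +(\lambda\tau)^qe^{-\lambda\tau}(1-e^{-\lambda\delta})\\
&\le C\min(1,\lambda)\min(1,\lambda\delta)
 \le C\delta^\gamma\min(\lambda^2,\lambda^\gamma).
\end{align*}
By Lemma~\ref{abel}, the sum over $i$ of
$\min(\lambda,\lambda^\gamma)$ is $O(\beta(n))$, and that of
$\min(\lambda^2,\lambda^\gamma)$ is $O(\alpha(n))$.
\end{proof}

We apply Lemma~\ref{ratio} with $K=[\log n]$, so that
\[
r\to1\quad\text{and}\quad K/\sigma\to0 .
\]
Define
\begin{align*}
Y^F_n(t)&=\frac1\sigma\sum_{i>K}
 \Big(f\big([nt]p_i,J_i([nt])\big)-\E\xi_i([nt])\Big),\\
Z^F_n(t)&=\frac1\sigma\sum_{i>K}\bar\xi_i(nt),
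\end{align*}
and let $Y_n$, $Z_n$ be the corresponding three-dimensional processes.
The series converge absolutely, since finitely many urns are occupied
and $\E\xi_i(s)\le sp_i$. Both are centred by the Poisson means.
Therefore, with $k=[nt]$, the vector $Y_n(t)$ is the same function of
$(J_i(k))_{i>K}$ as $Z_n(k/n)$ is of $(\Pi_i(k))_{i>K}$.

\paragraph{Step 1: Covariance.}
With the convention $0^0=1$, each $f_F(x,m)$ is a constant plus
$w_F(x)z_F^m$, where $(w_F(x),z_F)$ is $(-1,0)$ for $R$, $(-\frac12,-1)$
for $U$, and $(x,0)$ for $M$. Let $F,G\in\{R,U,M\}$ and $0<\tau\le t$.
Independence of increments and the identity
$\E z^{\Pi_i(s)}=e^{-(1-z)sp_i}$ give
$\cov(\xi_i^F(n\tau),\xi_i^G(nt))=g(np_i)$, where
\begin{gather*}
g(\lambda)=\kappa\lambda^j(e^{-a\lambda}-e^{-b\lambda}),\qquad
\kappa=w_F(\tau)w_G(t),\\
a=(1-z_Fz_G)\tau+(1-z_G)(t-\tau),\qquad b=(1-z_F)\tau+(1-z_G)t,
\end{gather*}
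and $j$ is the number of letters $M$ in the pair $(F,G)$.

Here $a,b\ge0$, and $a,b\ge t$ if $j\ge1$. So $g$ is bounded and
satisfies the conditions of Lemma~\ref{abel}, with $g'(0)=0$ if
$j\ge1$. The terms with $i\le K$ add up to $O(K)=o(\sigma_F\sigma_G)$.
Thus Lemma~\ref{abel} shows that $\cov(Z_n^F(\tau),Z_n^G(t))$ tends to
\begin{equation}\label{cov}
\begin{cases}
\kappa\,\Gamma(1-\theta)(b^\theta-a^\theta), & j=0,\ \theta<1,\\
\kappa\,(b-a), & j=0,\ \theta=1,\\
\kappa\,\theta\,\Gamma(j-\theta)(a^{\theta-j}-b^{\theta-j}), & j>\theta,\\
0, & j=\theta=1.
\end{cases}
\end{equation}
In the third line we used
$\int_0^\infty g'(\lambda)\lambda^{-\theta}d\lambda
=\theta\int_0^\infty g(\lambda)\lambda^{-\theta-1}d\lambda$. In the
fourth, the sum is $O(\alpha(n))$ and is divided by
$\sqrt{\alpha(n)\beta(n)}$. Formula \eqref{cov} is the covariance in
Theorem~\ref{main}; the values of $\kappa,j,a,b$ are listed in the
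Appendix.

\paragraph{Step 2: Convergence of finite-dimensional distributions.}
Fix $t_1<\dots<t_d$. A linear combination of the coordinates of
$(Z_n(t_l))_{l\le d}$ is a sum over $i$ of independent centred terms.
Its variance converges by Step~1. By Lemma~\ref{incr} with $\tau=0$ and
$q=4$, the fourth moments of the terms add up to $O(1/\alpha(n))$.
Lyapunov's theorem and the Cram\'er--Wold device show that
$(Z_n(t_l))_{l\le d}$ has the required Gaussian limit.

By Lemma~\ref{incr} with $q=2$, replacing $t_l$ by $[nt_l]/n$ does not
change the limit. Since $r^{-d}\to1$, inequality \eqref{chi} for bounded
$H$ gives the same limit for $(Y_n(t_l))_{l\le d}$.

\paragraph{Step 3: Relative compactness.}
Fix an even $q>2/\gamma$, and let $\tau<t$ be multiples of $1/n$. Put
$\eta_i=\bar\xi_i(nt)-\bar\xi_i(n\tau)$ and
$v=\sigma^2(t-\tau)^\gamma$. Then $v\ge\sigma^2n^{-\gamma}\ge1$.

Expand $\E(\sum_{i>K}\eta_i)^q$ and group the tuples $(i_1,\dots,i_q)$ by
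the partition of $\{1,\dots,q\}$ that records which indices coincide. A
partition with a singleton contributes zero. Any other partition has at
most $q/2$ blocks $B$, so by Lemma~\ref{incr} it contributes at most
$\prod_B\sum_i\E|\eta_i|^{|B|}\le Cv^{q/2}$. (This is the even case of
Rosenthal's inequality~\cite{Rosenthal}; Fatou's lemma passes from
finite sums to the series.) Now \eqref{dom} with $d=2$ and $r\ge p_1$
gives
\begin{equation}\label{kolm}
\E|Y^F_n(t)-Y^F_n(\tau)|^q\le p_1^{-2}\,\E|Z^F_n(t)-Z^F_n(\tau)|^q
\le C(t-\tau)^{\gamma q/2}.
\end{equation}

Let $\widehat Y_n$ be the linear interpolation of $Y_n$ between the
multiples of $1/n$. Its increments obey the bound in \eqref{kolm} for
all $\tau<t$. Indeed, within one cell of the grid their $L^q$ norm is
at most $Cn(t-\tau)n^{-\gamma/2}\le C(t-\tau)^{\gamma/2}$, and any
interval splits into at most two such pieces and one with endpoints on
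the grid.

Kolmogorov's criterion \cite[Th.~12.3]{Billingsley} states that
continuous processes $W_n$ with $W_n(0)=0$ and
$\E|W_n(t)-W_n(\tau)|^q\le C|t-\tau|^{h}$, where $h>1$, are tight in
$C[0,1]$. As $\gamma q/2>1$, the sequence $\widehat Y_n$ is tight. In
particular, its modulus of continuity at $1/n$ tends to zero in
probability, and hence so does $\sup_t|Y_n(t)-\widehat Y_n(t)|$. By
Step~2, $\widehat Y_n$ converges weakly in $C([0,1],\R^3)$ to a centred
Gaussian process with covariance \eqref{cov}.

\paragraph{Step 4: Approximation of the initial process.}
It remains to restore the first $K$ urns and the true centring. With
$A_n(t)=\sum_{i\le K}f([nt]p_i,J_i([nt]))$,
\[
F_n(t)-Y^F_n(t)=\frac{A_n(t)-\E A_n(t)}{\sigma}-\E Y^F_n(t).
\]
Since $Z_n$ is centred, \eqref{chi} and Lemma~\ref{incr} give
$\sup_t|\E Y^F_n(t)|^2\le C(r^{-1}-1)$.

The terms of $A_n(t)$ are non-negative. For $R$ and $U$ they are at
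most $1$. For $M$ the $i$th term is at most $p_iT_i$, where $T_i$ is the
number of the first throw that hits urn $i$, and $\E p_iT_i=1$. So
$\E\sup_tA_n(t)\le K$ in all cases, and
\[
\E\sup_{0\le t\le1}|F_n(t)-Y^F_n(t)|
\le\frac{2K}{\sigma}+C\sqrt{r^{-1}-1}\to0 .
\]
Thus the uniform distance between $(R_n(\cdot),U_n(\cdot),M_n(\cdot))$
and $\widehat Y_n$ tends to zero in probability, and
Theorem~\ref{main} follows from Step~3. \qed

\begin{Rem}
The Poissonised FCLT, an intermediate result in~\cite{CZ}, comes out as
a by-product. Let $F(s)=\sum_i\xi_i(s)$. Steps 2--4, with $\Pi_i$ in
place of $J_i$ and exponential $T_i$, give the same limit for the
centred and scaled triple $F([nt])$. For $k\le s\le k+1$ we have
$|\E F(s)-\E F(k)|\le1$. For $R$ and $U$, also
$|F(s)-F(k)|\le\Pi(k+1)-\Pi(k)$, whose maximum over $k<n$ is
$O(\log n)$ in probability. For $M$ we have
$M(k+1)-1\le M(s)\le M(k)+1$, and $\max_{k<n}|M(k+1)-M(k)|=o(\sigma_M)$
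in probability because the limit is continuous. Hence $[nt]$ may be
replaced by $nt$.
\end{Rem}

\section*{Appendix}

The parameters of Step~1 are as follows, for $0<\tau\le t$. Substituting
a row into \eqref{cov} gives the corresponding entry of
Theorem~\ref{main}.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c|c|c}
\text{entry} & (F,G) & \kappa & j & a & b\\ \hline
c_{\rho\rho}(\tau,t)         & (R,R) & 1       & 0 & t         & t+\tau\\
c_{\upsilon\upsilon}(\tau,t) & (U,U) & 1/4     & 0 & 2(t-\tau) & 2(t+\tau)\\
c_{\mu\mu}(\tau,t)           & (M,M) & \tau t  & 2 & t         & t+\tau\\
c_{\rho\upsilon}(\tau,t)     & (R,U) & 1/2     & 0 & 2t-\tau   & 2t+\tau\\
c_{\rho\upsilon}(t,\tau)     & (U,R) & 1/2     & 0 & t         & t+2\tau\\
c_{\rho\mu}(\tau,t)          & (R,M) & -t      & 1 & t         & t+\tau\\
c_{\rho\mu}(t,\tau)          & (M,R) & -\tau   & 1 & t         & t+\tau\\
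c_{\mu\upsilon}(\tau,t)      & (M,U) & -\tau/2 & 1 & 2t-\tau   & 2t+\tau\\
c_{\mu\upsilon}(t,\tau)      & (U,M) & -t/2    & 1 & t         & t+2\tau
\end{array}
\]
For $\theta=1$, every row with $j=0$ gives $\kappa(b-a)=\tau$, every
row with $j=1$ gives $0$, and the row with $j=2$ gives
$\tau t\,(t^{-1}-(t+\tau)^{-1})=\tau^2/(t+\tau)$.

\end{document}
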